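# The Price of Diminishing Returns: When Can a Learning-Curve Trend Decide a Model Switch?

Claude

*Autonomous unpublished manuscript*

**Abstract.**
**Problem definition:** An organization that trains a challenger model on new features must decide when to stop collecting data. Extrapolating the recent slope of the learning curve is reliable if each sample is worth no more than the previous one. We ask whether a challenger can be trained so that, after a fixed warm-up, this holds for every data distribution, and at what cost.
**Methodology/results:** For linear classification with $d$ features it can, and a warm-up of order $d$ is necessary and sufficient. The best worst-case excess error after $t$ samples is then $t^{-1/(d+1)}$ up to logarithmic factors, against $t^{-1/2}$ without the requirement. Over a horizon $T$ with costly evaluation, the slope-extrapolating rule has minimax regret $T^{(d+1)/(d+2)}$ up to logarithmic factors. The minimum is over all training methods, and the rule observes the true curve without noise. For $d\ge4$, the rule attains the $T^{2/3}$ regret of a fixed-date evaluation only if its warm-up already has order $T^{2/3}$, even with Gaussian features.
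**Managerial implications:** A flat learning curve can be made a valid reason to stop, but each added feature lowers the learning speed at which this is possible. No choice of training method replaces a minimum evaluation period.

## 1. Introduction

Organizations often judge a new data source by watching a model learn from it. They continue while performance improves quickly and stop when the curve flattens. This practice presumes diminishing returns: a curve that has flattened will not take off later.

Digalakis, Pérignon, Saurin, and Sentenac (2025) formalize the decision for a challenger model that may replace an incumbent. Their timing analysis assumes a concave power-law curve with learning speed $\alpha$, which gives a stopping time of order $T^{1/(1+\alpha)}$. Their regret analysis uses instead the distribution-free rate $t^{-1/2}$ of empirical risk minimization (ERM), which gives regret $O(T^{2/3}\sqrt{\log T})$. Their recommended algorithm extrapolates the local slope, but its guarantee comes from a confidence term that prevents stopping before time of order $T^{2/3}$.

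This leaves open whether the slope itself can be trusted. The curve depends on the training method, which the organization chooses, and any method can be made monotone at almost no cost (Bousquet et al. 2022). Our research question is: *can a challenger be trained so that its learning-curve trend is a valid stopping signal on every distribution, and how much performance must be given up?*

### 1.1. Contributions and Outline

We answer this question for linear challengers.

*(i)* We determine the best learning speed compatible with diminishing returns. It is $\alpha=1/(d+1)$, the reciprocal of the VC dimension (Theorem 1). Ordinarily the VC dimension enters only the constant of the learning rate.

*(ii)* We determine the minimax regret of slope extrapolation over all training methods, with no assumption on the shape of their curves (Theorem 2).

*(iii)* For $d\ge4$, we determine the warm-up at which slope extrapolation matches a fixed-date evaluation (Theorem 3).

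Section 2 gives the model, Section 3 the results, and Section 4 the training method that attains the bounds. Section 5 concludes. The Electronic Companion (EC) contains the proofs and an extension to general VC classes.

### 1.2. Related Literature

**Stopping on learning curves.** Progressive sampling (Provost et al. 1999), incremental data allocation (Sabharwal et al. 2016), and improving bandits (Heidari et al. 2016) rely on diminishing returns as an assumption. Measured curves violate it with some frequency (Viering and Loog 2023, Yan et al. 2025).

**Guaranteed curve shapes.** This is the closest stream. Pestov (2022) constructed a universally consistent classifier with a monotone curve. Bousquet et al. (2022) showed that any classifier can be made monotone while losing a constant fraction of the data and $O(\sqrt{\log t/t})$ in error. From them we borrow three devices: orienting a classifier by a fresh majority vote, blending it with a coin flip, and replacing it only after a test. Sellke and Yin (2025) prove diminishing returns for maximum likelihood in well-specified Gaussian and Gamma models. We show that for distribution-free linear classification, concavity changes the rate, although monotonicity does not.

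**Value of information.** Information can have increasing returns at small sample sizes (Radner and Stiglitz 1984), which misleads myopic policies (Frazier and Powell 2010). In a fixed finite decision problem, returns eventually decline (Moscarini and Smith 2002). We require a single warm-up that works for all distributions.

**Techniques.** Our first lower bound concerns weak learning from very few samples, a topic studied by Goldman et al. (1995). The second uses the ridgelet Plancherel identity (Candès 1999). The construction uses sample compression (Floyd and Warmuth 1995), symbolic perturbation (Edelsbrunner and Mücke 1990), and a positivity property of truncated powers (Askey 1973).

## 2. Problem and Model Formulation

### 2.1. Defining gains and learning curves

In each period one independent sample $(X,Y)$ arrives from an unknown distribution $P$ on $\mathbb R^d\times\{-1,1\}$. A *predictor* is a measurable map $f:\mathbb R^d\to[-1,1]$, read as the mean of a randomized $\pm1$ prediction. Its *gain* is $g(f)=\mathbb E[Yf(X)]$, which is one minus twice its error probability. Let $g^*$ be the supremum of the gain over linear classifiers with an intercept.

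A *training method* maps $t$ samples and independent randomness to a predictor, which need not be linear. Its *learning curve* $a(t)$ is the expected gain of that predictor. For a fixed incumbent $f_I$, the performance gap is $G(t)=a(t)-g(f_I)$.

**Definition 1.** A training method has *diminishing returns after warm-up $m$* if, for every $P$, the increments $a(t+1)-a(t)$ are nonincreasing for $t\ge m$.

Because $a$ is bounded, such a curve is also nondecreasing for $t\ge m$.

### 2.2. Defining the value functions and the trend rule

Evaluation costs $c>0$ per period, and switching costs $c_s\ge0$. This is the unequal-cost model in Remark 3 of Digalakis et al. (2025), with no post-deployment cost. For a gap $x$, set
$$
V_{\rm switch}(t;x)=-ct-c_s+(T-t)x,\qquad V_{\rm discard}(t)=-ct .
$$
Stopping at $t$ yields $V(t)=\max\{V_{\rm switch}(t;G(t)),V_{\rm discard}(t)\}$.

The *trend rule with warm-up $m\le T/2$* uses the epochs $t_k=2^km\le T$. At epoch $k\ge1$ it computes the slope
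$$
s_k=\max\Big\{0,\frac{G(t_k)-G(t_{k-1})}{t_k-t_{k-1}}\Big\}.
$$
It stops at the first $k\ge1$ for which
$$
V(t_k)\ge V_{\rm switch}\big(t_j;\,G(t_k)+s_k(t_j-t_k)\big)\quad\text{for every later epoch }t_j .
$$
This is the look-ahead rule LSE of Digalakis et al. (2025) with window two, supplied with the true gaps. Its failures therefore cannot be blamed on validation noise.

The *regret* is $V^*$ minus the value at the stopping epoch, where
$$
V^*=\max\{0,\;T(g^*-g(f_I))-c_s\}.
$$
Digalakis et al. (2025) prove their regret theorem against this best-in-class benchmark. Let $\mathcal R(T,m)$ be the infimum, over all training methods, of the trend rule's worst-case regret over $P$.

The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $C$ hide constants that depend only on $d$. In regret statements these constants may also depend on $c$ and $c_s$, and in Theorem 2 on $m$.

## 3. Theoretical Developments

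### 3.1. How fast can a challenger learn with diminishing returns?

**Theorem 1 (Optimal learning speed).** *Let $d\ge1$.*

1. **Lower bound.** *If a training method has diminishing returns after warm-up $m\ge d+1$, then for every $t\ge2m$,*
$$
\sup_P\,[g^*-a(t)]\ \ge\ \frac{d+1}{31\,m}\Big(\frac mt\Big)^{1/(d+1)} .
$$
2. **Upper bound.** *Some training method has diminishing returns after warm-up $16(d+3)$ and satisfies, from then on,*
$$
\sup_P\,[g^*-a(t)]\ \lesssim\ t^{-1/(d+1)}\log^{20}t .
$$
3. **Necessity of a warm-up.** *If a training method has diminishing returns after warm-up $m<d$, then $\sup_P[g^*-a(t)]\ge1$ for every $t$.*

With one feature, diminishing returns cost at most a logarithmic factor. With two or more, no method that learns at rate $t^{-1/2}$, up to logarithms, has diminishing returns after any warm-up. This covers ERM and its monotone versions. The lower bound also applies to any richer model class that contains the linear classifiers.

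The lower bound hides a linear signal in a population segment of mass $p$. The segment looks like noise until $d+1$ of its members appear in the training data. The early slope is therefore of order $p^{d+2}$ at most, while the available gain is $p$. A concave curve then needs order $p^{-(d+1)}$ samples to collect that gain.

**Remark 1.** Section EC.3 treats general classes on countable feature spaces. A class can be learned uniformly with diminishing returns after a finite warm-up exactly when its VC dimension is finite.

### 3.2. What does it cost to follow the trend?

The organization could also use a training method whose curve is not concave. The next result shows that this improves the worst case by at most a logarithmic factor.

**Theorem 2 (Minimax regret of the trend rule).** *Fix $d\ge1$ and $m\ge16(d+3)$. For all large $T$,*
$$
T^{\frac{d+1}{d+2}}\ \lesssim\ \mathcal R(T,m)\ \lesssim\ T^{\frac{d+1}{d+2}}\log^{20}T .
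$$

The exponent equals $1/(1+\alpha)$ at $\alpha=1/(d+1)$. By comparison, training ERM once at time $T^{2/3}$ has regret $O(T^{2/3})$ in every dimension. For the 29 features in the credit-scoring study of Digalakis et al. (2025), the two exponents are $30/31$ and $2/3$.

### 3.3. How long a warm-up repairs the trend rule?

The hard distributions behind Theorem 2 concentrate mass near a hyperplane, and the warm-up is fixed. The difficulty remains when the features are Gaussian and the warm-up grows with $T$.

**Theorem 3 (Necessary warm-up).** *Let $d\ge4$, let $T$ be large, and let $m\le T^{2/3}$. Put $\bar m=\max\{m,T^{2/(d+3)}\}$. For every training method there is a distribution with $X\sim N(0,I_d)$ on which the trend rule has regret*
$$
\gtrsim\ T^{2/3}\Big(\frac{T^{2/3}}{\bar m}\Big)^{\frac{d-3}{2d}} .
$$
*Moreover, for a sequence of warm-ups $m=m(T)$, we have $\mathcal R(T,m)=O(T^{2/3})$ if and only if $m\asymp T^{2/3}$.*

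For short warm-ups the bound is $T^{(d+1)/(d+3)}$. Condition (C1) of Digalakis et al. (2025) imposes a wait of order $T^{2/3}$ as part of a sufficient condition for low regret. Theorem 3 shows that the trend cannot be relied on to produce this wait, however the challenger is trained.

## 4. Algorithm Design

We now construct the method of Theorem 1(2). It first earns small gains, at a slope that never increases, from a signal that is still too weak to detect. Once the signal can be measured, it moves gradually to ERM.

**Hyperplanes through sample points.** To remove ties, attach an independent $\xi\sim N(0,I_d)$ to each training or test point $x$, and treat the point as $x+\zeta\xi$ with $\zeta\downarrow0$. For sample points $z=(z_1,\dots,z_d)$, let $h_z(x)$ be the limiting sign of the orientation determinant of $(z_1,\dots,z_d,x)$. This determinant is almost surely a nonzero polynomial in $\zeta$, so every finite sample behaves like a configuration in general position.

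Let $\mathcal H$ consist of the classifiers $\pm\lim_{\zeta\downarrow0}\operatorname{sign}\langle v(\zeta),(1,x+\zeta\xi)\rangle$, where $v$ is a vector of polynomials of degree at most $d$. In these classifiers the sign of zero is $+1$; elsewhere it is $0$. Define
$$
\varepsilon=\sup_{h\in\mathcal H}g(h),\qquad \mu=\mathbb E_z[g(h_z)^2],\qquad \Lambda=\log(e/\varepsilon).
$$
Linear classifiers whose boundary has probability zero keep their gain under the perturbation, and their gains approach $g^*$. Hence $\varepsilon\ge g^*$.

### 4.1. Wedge Search (WS) Algorithm

A *wedge of order $k$* is drawn as follows. Draw $z$ and give $h_z$ a uniformly random sign, obtaining $h$. Draw $k$ further samples. Rotate the hyperplane about the *axis* $z_1,\dots,z_{d-1}$ until it reaches the second sample in its path, obtaining $h'$. For $d=1$, rotation means sliding a threshold along the line, with a change of sign on passing through infinity.

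The wedge is the region swept. Its predictor $\Delta=(h-h')/2$ equals $\pm1$ on the wedge and $0$ elsewhere.

A *vote* on this wedge uses $k$ fresh samples. It is $0$ if a fair coin shows heads or if no sample falls in the wedge. Otherwise it is $Y\Delta(X)$ for the first sample that does.

**Algorithm 1: Wedge Search at level $i\ge2$.**

1. With probability $1/2$, draw $z$ and a fresh sample $(X,Y)$, and return $Yh_z(X)\cdot h_z$.
2. Otherwise draw integers $i_1\ge2$ and $i_2,i_3\ge1$ with probability proportional to $(i_1i_2i_3)^{-2}$. Set $k=2^{i_1}$, $l=2^{i_2}$, and $\beta_0=2^{-i_3}$.
3. *Narrow.* If $2^i\le k$, draw a wedge of order $2^i$. Return $Y\Delta(X)\cdot\Delta$, where $(X,Y)$ is the first sample swept.
4. *Vote.* If $k<2^i\le kl$, draw a wedge of order $k$. Return $\Delta$ times the sign of the sum of $2^i/k$ votes.
5. *Restart.* If $2^i>kl$, draw $2^i/(kl)$ independent wedges of order $k$, each with $l$ votes. A wedge *passes* if its votes sum to at least $l\beta_0/2$ in absolute value. Return the first passing $\Delta$ times the sign of the sum of $l$ new votes, or $0$ if none passes.

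Level $i$ uses at most $(d+3)2^i$ samples. Let $w_i$ be its expected gain, and put $u_0=8(d+3)$. For real $u\ge u_0$, take the largest $i$ with $2(d+3)2^i\le u$ and multiply the level-$i$ predictor by $u/(4(d+3)2^i)\in[1/2,1)$. This uses at most $u/2$ samples. Call its expected gain $W(u)$.

**Proposition 1 (A slope that never increases).** *For every $P$:*

- (W1) *$W(u)/u$ is nonincreasing;*
- (W2) *$\mu/4\le W(u)\le\min\{\varepsilon,u\mu\}$;*
- (W3) *if $\varepsilon>0$, then $W(u)\gtrsim\varepsilon\Lambda^{-7}$ for $u\ge C\Lambda^{d+4}\varepsilon^{-(d+1)}$.*

The exponent arises as follows, ignoring logarithms. A random axis is useful with probability at least $\varepsilon^{d-1}$. For some $k$, a wedge about a useful axis has gain of magnitude $\varepsilon$ with probability at least $1/k$. Testing that wedge takes $1/(k\varepsilon^2)$ samples, so $k$ cancels from the total.

### 4.2. Smoothed Handover (SH) Algorithm

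The second ingredient is a version of ERM whose gain is controlled by $\mu$. This limits the effect of starting ERM too early.

**Lemma 1.** *For $u\ge u_0$ there are a statistic $\hat\varepsilon\in[0,1]$ and a procedure with expected gain $E(u)$, each using at most $u/2$ samples, such that*
$$
\mathbb P(|\hat\varepsilon-\varepsilon|>x)\le Ce^{-ux^2/C},\qquad
0\le\varepsilon-E(u)\le Cu^{-1/2},\qquad 0\le E(u)\le u^{d+1}\mu .
$$

Define
$$
U(u)=\int_{u_0}^u\frac{W(s)}{s\log^2s}\,ds .
$$
The weights $1/(s\log^2s)$ integrate to at most $1/2$. So $U(u)$ is the gain of a mixture of WS runs and the zero predictor, and $0\le U(u)\le\varepsilon/2$.

Let $\alpha=1/(d+1)$ and $F(\tau)=B\tau^{-\alpha}\log^{10}\tau$, where $B$ is a large constant depending only on $d$. For $x\in(0,1]$, let $\tau(x)$ be the solution of $F(\tau)=x$ in $[e^{20/\alpha},\infty)$, and set $\tau(0)=\infty$. For a handover time $\tau$, the weight kept on WS is
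$$
\pi_\tau(u)=\frac1{1+\lambda_\tau(\sqrt{u/\tau}-1)_+},\qquad \lambda_\tau=\log^{-10}\tau ,
$$
with $\pi_\infty=1$.

**Algorithm 2: Smoothed Handover with $t$ samples.**

1. If $t<2u_0$, return $0$.
2. Draw $x$ from a fixed smooth density $\phi$ with compact support in $(1/2,1)$. Set $u=xt$.
3. Compute $\hat\varepsilon$ from at most $u/2$ samples. Set $\hat\tau=\tau(\hat\varepsilon)$.
4. On fresh samples, with probability $\pi_{\hat\tau}(u)$ run the procedure with gain $U(\min\{u,\hat\tau\})$. Otherwise run the procedure with gain $E(u)$.

**Proposition 2.** *If $B$ is large enough, then for every $P$ the learning curve of SH is concave on $[16(d+3),\infty)$ and satisfies there*
$$
0\le\varepsilon-a(t)\lesssim t^{-1/(d+1)}\log^{20}t .
$$

Since $\varepsilon\ge g^*$, this proves Theorem 1(2).

## 5. Conclusion

Diminishing returns can be guaranteed for a linear challenger on every distribution, after a warm-up proportional to the number of features. The optimal learning speed under this guarantee is $1/(d+1)$, and it also determines the minimax regret of slope extrapolation.

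*Managerial implications.* A challenger that learns at the usual statistical rate must sometimes plateau before it improves. More accurate validation does not remove the plateau. Unless the organization has specific knowledge of its data distribution, it should set a minimum evaluation period from the horizon, either directly or through a confidence adjustment.

*Future research.* Our results are worst-case statements. SH establishes the exponent and is not tuned for practice, and its logarithmic factor can probably be reduced. The exact regret for intermediate warm-ups remains open, as do the critical warm-up for $d\in\{2,3\}$ and the optimal learning speed for other model classes.

---

# Electronic Companion

## EC.1. Supplement for Section 3

### EC.1.1. Proofs for Section 3.1

**Lemma EC.1.** *For every $\eta>0$ there is a random distribution $Q$ with two properties. Some linear classifier has gain $1$ under $Q$. The joint law of $d+1$ conditionally independent draws from $Q$ is within total variation $\eta$ of a law in which the labels are independent fair signs, independent of the points.*

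*Proof.* Fix an integer $N$ and $\delta\in(0,1)$. Draw an affine function $\ell$ on $\mathbb R^{d-1}$ with independent standard Gaussian coefficients, and a fair sign $\sigma$. Given these, a draw from $Q$ has label $y$ and point
$$
x=\big(u,\ \ell(u)+\sigma y\,\delta^Jv\big).
$$
Here $u\sim N(0,I_{d-1})$, $y$ is a fair sign, $J$ is uniform on $\{1,\dots,N\}$, and $v$ is uniform on $[1,2]$, all independent. The classifier $\sigma\operatorname{sign}(x_d-\ell(u))$ has gain $1$.

Take $d+1$ draws. Except with probability $(d+1)^2/N$, a unique index $i$ has the smallest $J_i$. On this event, condition on everything except $\ell$ and $v_i$.

Almost surely there is a unique affine function $q$ with $q(u_j)=\sigma y_j\delta^{J_j}v_j$ for the $d$ indices $j\ne i$. Its coefficients are $O(\delta^{J_i+1})$ as $\delta\to0$. Put
$$
\ell'=\ell+q,\qquad v'=\sigma y_iv_i-\delta^{-J_i}q(u_i).
$$
The last coordinates of the points are $\ell'(u_j)$ for $j\ne i$, and $\ell'(u_i)+\delta^{J_i}v'$.

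The pair $(\ell',v')$ is a translate of $(\ell,\sigma y_iv_i)$ by a vector of size $O(\delta)$. The latter pair has a density, so the total variation distance between them tends to $0$. After we substitute the latter pair and average over $\sigma$, the law of the last coordinates given $(u_j,J_j,y_j)_j$ no longer depends on the labels. The labels are also independent of $(u_j,J_j)_j$. Choose $N$ large and then, by dominated convergence, $\delta$ small. $\square$

Let $P_0$ be a fixed distribution whose label is a fair sign independent of its point, and let $P=(1-p)P_0+pQ$. Then $g^*=p$, and only test points from $Q$ contribute to any gain. When at most $d$ training samples come from $Q$, Lemma EC.1 applies to those samples together with the test point. Hence every training method satisfies
$$
|\mathbb E_Q\,a(n)|\le p\Big[2\eta+\binom n{d+1}p^{d+1}\Big]. \tag{EC.1}
$$

*Proof of Theorem 1(1).* Take
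$$
p=\frac{d+1}{2em}\Big(\frac m{8t}\Big)^{1/(d+1)} .
$$
Since $\binom{2m}{d+1}\le(2em/(d+1))^{d+1}$, the right side of (EC.1) is at most $p[2\eta+m/(8t)]$ for $n\le2m$. Concavity gives
$$
a(t)\le a(m)+\frac{t-m}m\,[a(2m)-a(m)].
$$
The coefficients of $a(m)$ and $a(2m)$ have absolute values summing to at most $2t/m$. Thus $\mathbb E_Qa(t)\le p/4+4\eta pt/m\le p/2$ for small $\eta$. Some $Q$ therefore has $g^*-a(t)\ge p/2$. Finally, $4e\cdot8^{1/(d+1)}\le4e\sqrt8<31$. $\square$

*Proof of Theorem 1(3).* Take $p=1$. By (EC.1), $|\mathbb E_Qa(n)|\le2\eta$ for $n\le d$. Concavity from $d-1$ onward gives $\mathbb E_Qa(t)\le2\eta+4\eta t$ for all $t$. Let $\eta\to0$. $\square$

### EC.1.2. Proofs for Section 3.2

For $t_j>t_k$ and any $x$, we have $(T-t_j)x-c_s\le[(T-t_k)x-c_s]_+$. So the projected value at $t_j$ exceeds $V(t_k)$ by at most $(t_j-t_k)(Ts_k-c)$. Consequently,
$$
Ts_k\le c\quad\Longrightarrow\quad\text{the trend rule stops no later than }t_k. \tag{EC.2}
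$$
Also, since $G\le2$,
$$
V^*-V(t)\le T[g^*-a(t)]_++(c+2)t. \tag{EC.3}
$$

*Proof of Theorem 2, lower bound.* Fix a training method, and use $P=(1-p)P_0+pQ$ with $p=\delta T^{-1/(d+2)}$. Choose the constant $\delta$ small, and then $\eta$ small. By (EC.1), $a(2m)-a(m)$ has mean at most $cm/(2T)$. This difference is always at least $-2$. So it is at most $cm/T$ with probability at least
$$
q_T=\frac{cm/(2T)}{2+cm/T},
$$
which does not depend on $\eta$. On that event the rule stops at $t_1=2m$, by (EC.2).

Let $\bar f$ be the method's mean predictor after $2m$ samples from $P_0$, and let $g_Q$ denote gain under $Q$. Some training sample comes from $Q$ with probability at most $2mp$, so
$$
|a(2m)-p\,g_Q(\bar f)|\le4mp^2 .
$$
Lemma EC.1, applied to two draws, gives $\mathbb E_Q[g_Q(f)^2]\le2\eta$ for every fixed predictor $f$. For $\eta$ small relative to $q_T$, some $Q$ therefore makes the rule stop at $2m$ and also has $|g_Q(\bar f)|\le1/8$ and $|g_Q(f_I)|\le1/8$.

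For this $Q$, we have $V^*\ge7Tp/8-c_s$ and $V(2m)\le T(p/4+4mp^2)$. The regret is at least $Tp/2-c_s$ for large $T$.

*Upper bound.* Use SH. Write the bound of Proposition 2 as $\rho(t)=Ct^{-\alpha}\log^{20}t$, and let $t^\circ$ be the first epoch at or after $T^{1/(1+\alpha)}$.

Suppose the rule stops at $t_k<t^\circ$. By concavity, the projected gap at $t^\circ$ is at least $G(t^\circ)$. Discarding at $t_k$ is also better than discarding at $t^\circ$. Hence $V(t_k)\ge V(t^\circ)$.

Otherwise, note that $0\le\varepsilon-a\le\rho$ gives $s_k\le2\rho(t_k/2)/t_k$. By (EC.2), the rule stops by time $Ct^\circ\log^{20}T$.

In both cases its value is at least $V(t)$ for some $t\in[t^\circ,Ct^\circ\log^{20}T]$. Apply (EC.3). $\square$

### EC.1.3. Proofs for Section 3.3

Let $\psi(s)=\int\chi(\omega)\sin(\omega s)\,d\omega$, where $\chi$ is a smooth probability density supported in $[1,2]$. Then $\psi$ is a Schwartz function, $|\psi|\le1$, and
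$$
\int\psi(s)\operatorname{sign}(s)\,ds=2\int\frac{\chi(\omega)}\omega\,d\omega\ge1 .
$$
Draw $h=(v,b)$ with $v$ uniform on the unit sphere and $b$ independently uniform on $[0,1]$. For $w,\theta\in(0,1]$, put $\psi_h(x)=\psi((v\cdot x-b)/w)$. Let $P_h$ have $X\sim N(0,I_d)$ and $\mathbb E[Y\mid X]=\theta\psi_h(X)$.

Norms and inner products below are Gaussian. A change of variables gives $\|\psi_h\|^2\le C_0w$ for an absolute constant $C_0$. The standard normal density is Lipschitz and exceeds $0.24$ on $[0,1]$. So for $w$ below an absolute constant, the classifier $\operatorname{sign}(v\cdot x-b)$ shows that
$$
g^*\ge\theta w/5. \tag{EC.4}
$$

**Lemma EC.2.** *If $C_0\theta^2wt\le1$, every training method satisfies $\mathbb E_h[a(t)^2]\le C\theta^2w^{d+1}$.*

*Proof.* Let $f$ be square integrable under the Gaussian law, and let $\tilde f$ be the Fourier transform of $f$ times the Gaussian density. Plancherel's identity in $b$ gives
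$$
\int_{\mathbb R}\langle f,\psi_{v,b}\rangle^2db\lesssim w\int_{1\le|\omega|\le2}|\tilde f(\omega v/w)|^2d\omega .
$$
Average over $v$, pass from polar to Cartesian coordinates, and apply Plancherel's identity in $\mathbb R^d$. The Gaussian density is bounded, so
$$
\mathbb E_h\langle f,\psi_h\rangle^2\lesssim w^{d+1}\|f\|^2. \tag{EC.5}
$$

Now take as reference measure the law of the training data and a test point when all labels are fair signs. Under $P_h$, the gain $a(t)$ is the inner product, in this reference measure, of the method's mean prediction with
$$
\Psi_h=\theta\psi_h(X)\prod_{i\le t}\big(1+\theta Y_i\psi_h(X_i)\big).
$$
The prediction has norm at most one. So $\mathbb E_h[a(t)^2]$ is at most the norm of the integral operator with Gram kernel
$$
\mathbb E[\Psi_h\Psi_{h'}]=\kappa(1+\kappa)^t,\qquad \kappa=\theta^2\langle\psi_h,\psi_{h'}\rangle .
$$
By (EC.5), the kernel $\kappa$ has operator norm at most $C\theta^2w^{d+1}$. Since $t|\kappa|\le1$, the remainder $\kappa(1+\kappa)^t-\kappa$ is at most $et\kappa^2$ in absolute value. By Schur's test and (EC.5), its operator norm is at most
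$$
et\sup_h\mathbb E_{h'}\kappa^2\lesssim t\theta^4w^{d+2}\lesssim\theta^2w^{d+1}.\qquad\square
$$

*Proof of Theorem 3.* Let $k\ge1$ be the first index with $t_k\ge\bar m$, so that $t_k\le2\bar m$. For a small constant $\delta$, take
$$
w=\delta(\bar m^{3/2}/T)^{2/d},\qquad\theta=\delta(\bar mw)^{-1/2}.
$$
The range of $\bar m$ gives $w\le\delta$ and $\bar mw\ge\delta$. Hence $\theta\le\sqrt\delta$ and $\theta^2wt_k\le2\delta^2$. Lemma EC.2 therefore applies at all epochs up to $t_k$, and to $f_I$ as a method that uses no samples.

We have $\theta w^{(d+1)/2}=\delta^{1+d/2}\bar m/T$. Markov's inequality at $t_{k-1}$ and $t_k$ then gives $Ts_k\le c$ with probability at least $3/4$, if $\delta$ is small.

Next, except with probability $C(k+2)w^{d-1}$, all of $|g(f_I)|,|a(t_0)|,\dots,|a(t_k)|$ are at most $\theta w/40$. This exceptional probability is at most $C\delta$. Indeed, either $\bar m=m$ and $k=1$, or $w=\delta/\bar m$ and $k\le\log_2(2\bar m)$.

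Choose $h$ in both events. By (EC.2), the rule stops by $t_k$, with value at most $T\theta w/20$. By (EC.4), $V^*\ge7T\theta w/40-c_s$. The regret is thus at least $T\theta w/8-c_s$, and
$$
T\theta w=\delta^{3/2}\,T^{2/3}(T^{2/3}/\bar m)^{(d-3)/(2d)}.
$$

It follows that regret $O(T^{2/3})$ requires $m\gtrsim T^{2/3}$. It also requires $m\lesssim T^{2/3}$, because the regret under $P_0$ is at least $2cm$.

Conversely, let $m\asymp T^{2/3}$, train ERM on the first $m$ samples, and never update it. The rule stops at $2m$. The VC bound (EC.8) below gives $g^*-a(2m)\lesssim m^{-1/2}$, and (EC.3) gives regret $O(T^{2/3})$. $\square$

## EC.2. Supplement for Section 4

We use three facts.

**Votes.** Let $\Sigma_j$ be a sum of $j$ independent variables equal to $1,0,-1$ with probabilities $q_+,q_0,q_-$, and let $\beta=q_+-q_-$. Negating a path shows that $q_+\mathbb P(\Sigma_j=-1)=q_-\mathbb P(\Sigma_j=1)$. Adding one variable at a time then gives
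$$
\mathbb E\operatorname{sign}\Sigma_l=\beta\sum_{j=0}^{l-1}\mathbb P(\Sigma_j=0). \tag{EC.6}
$$
Extracting the constant term of the generating function gives
$$
\mathbb P(\Sigma_j=0)=\frac1\pi\int_0^\pi\big(q_0+2\sqrt{q_+q_-}\cos s\big)^jds. \tag{EC.7}
$$
If $q_0\ge1/2$, the base lies in $[0,1]$, so this probability is nonincreasing in $j$.

**Uniform convergence.** On a finite set and for small $\zeta$, the members of $\mathcal H$ label the perturbed points as linear classifiers do. So $\mathcal H$ has VC dimension at most $d+1$. For the empirical gain $\hat g$ on $N$ samples, the standard VC bound (Vershynin 2018, Theorem 8.3.23) gives
$$
\mathbb E\sup_{h\in\mathcal H}|\hat g(h)-g(h)|\le C N^{-1/2}. \tag{EC.8}
$$
The same bound holds for ordinary linear classifiers.

**Compression.** Given $N\ge d+1$ sample points and $f\in\mathcal H$, some $\pm h_z$ spanned by $d$ of the points agrees with $f$ on the other $N-d$. To see this, fix a small $\zeta$. The coefficient vectors weakly consistent with the labels of $f$ form a nonzero pointed cone. By general position, exactly $d$ constraints are tight on any extreme ray of this cone.

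### EC.2.1. Proofs for Section 4.1

*Proof of Proposition 1.* Fix an axis. A half-turn about it sweeps each point once, and two independent points are almost surely swept at different times. Parametrize the rotation by the probability mass swept. This gives classifiers $h_s$, $s\in\mathbb R$, with $h_{s+1}=-h_s$.

The randomly signed $h_z$ is $h_S$, with $S$ uniform on $[0,2)$. The function $\Gamma(s)=g(h_s)$ is 2-Lipschitz and satisfies $\Gamma(s+1)=-\Gamma(s)$ and $|\Gamma|\le\varepsilon$.

The mass $r$ of a wedge of order $k$ is the second smallest of $k$ uniform variables. It is independent of the axis and of $S$, with density $k(k-1)r(1-r)^{k-2}$. The predictor $\Delta$ has gain
$$
D=D(r)=\tfrac12[\Gamma(S)-\Gamma(S+r)].
$$

**Step 1: each level at most doubles the gain.** Fix $(k,l,\beta_0)$.

*Narrowing.* Given a wedge of order $n$, the first sample swept has law $P$ conditioned on the wedge. Its value of $Y\Delta(X)$ has mean $D/r$. The gain of the narrowing step is therefore
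$$
\mathbb E[D^2/r]=n\,v_{n-1},\qquad v_j=\int_0^1\mathbb E[D(r)^2]\,j(1-r)^{j-1}dr .
$$
We have $v_j\le\mathbb E\,\Gamma(S)^2=\mu$.

We claim that $v_j$ is nonincreasing for $j\ge2$. Let $\hat\Gamma_\omega$ be the Fourier coefficients of $\Gamma$ on $[0,2)$. Parseval's identity gives $\mathbb E_S D(r)^2=\frac12\sum_\omega|\hat\Gamma_\omega|^2(1-\cos\omega r)$. Integrating by parts,
$$
v_j-v_{j+1}=\tfrac12\,\mathbb E\sum_\omega|\hat\Gamma_\omega|^2\,\omega\int_0^1r(1-r)^j\sin(\omega r)\,dr .
$$
For $j=2$ and $\omega>0$, the integral equals $2[\omega(2+\cos\omega)-3\sin\omega]/\omega^4$. This is nonnegative, because $\omega-3\sin\omega/(2+\cos\omega)$ vanishes at $0$ and has derivative $(1-\cos\omega)^2/(2+\cos\omega)^2$. For $j>2$, write
$$
(1-r)^j=\tfrac{j(j-1)(j-2)}2\int_0^1(s-r)_+^2(1-s)^{j-3}ds
$$
and rescale the case $j=2$. This proves the claim. Doubling the order therefore at most doubles the gain.

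*Voting.* Given a wedge of order $k$, a vote has $q_0\ge1/2$ and mean
$$
\beta=\frac{1-(1-r)^k}{2r}\,D .
$$
By (EC.6), the gain after $n$ votes is
$$
A_n=\mathbb E\Big[D\beta\sum_{j<n}\mathbb P(\Sigma_j=0\mid\text{wedge})\Big],
$$
and the integrand is nonnegative. By (EC.7), $A_{2n}\le2A_n$. At the transition from narrowing, $A_2\le2A_1\le\mathbb E[D^2/r]$.

*Restarting.* Let $q$ be the probability that a wedge passes. With $M$ wedges, the gain is
$$
\Omega_M=\Omega_1\sum_{j<M}(1-q)^j .
$$
Given the wedge, the final votes are independent of the test and yield nonnegative expected gain. Hence $0\le\Omega_1\le A_l$ and $\Omega_{2M}\le2\Omega_M$.

Now average over $(k,l,\beta_0)$ and include line 1 of Algorithm 1, whose gain is $\mu$. We obtain $w_{i+1}\le2w_i$, $w_2\le4\mu$, and $\mu/2\le w_i\le\varepsilon$. These give (W1) and (W2).

**Step 2: useful axes.** Assume $\varepsilon>0$. Call an axis *useful* if $\max\Gamma\ge\varepsilon/2$. Choose $f\in\mathcal H$ with $g(f)\ge3\varepsilon/4$, and draw $N=\lceil C\Lambda/\varepsilon\rceil$ points.

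By compression, some $\pm h_z$ agrees with $f$ on the other $N-d$ points. The probability that any $\pm h_z$ does so while disagreeing with $f$ on mass greater than $\varepsilon/8$ is at most
$$
2N^de^{-(N-d)\varepsilon/8}\le\tfrac12 .
$$
So with probability at least $1/2$, some $d-1$ of the points form a useful axis. By a union bound, a random axis is useful with probability at least $N^{-(d-1)}/2$.

**Step 3: useful wedges.** Fix a useful axis, and let $s^*$ maximize $\Gamma$. For each $s\in s^*+[0.4,0.6]$, the value $\Gamma(s)$ differs by at least $\varepsilon/2$ from $\Gamma(s^*)$ or from $\Gamma(s^*+1)$. One of these endpoints serves for at least half of the interval. The law of the interval $[S,S+r]$ modulo $2$ is invariant under reflection, so we may assume that it is $s^*$.

Let $J=\lceil\log_2(8/\varepsilon)\rceil$. For $0\le j\le J$, draw $s_j$ independently and uniformly from $s^*+2^{-j}[0.4,0.6]$. The Lipschitz bound gives $|\Gamma(s_J)-\Gamma(s^*)|\le\varepsilon/4$. Telescoping, there is a $j<J$ with
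$$
\mathbb P\Big(|\Gamma(s_j)-\Gamma(s_{j+1})|\ge\frac\varepsilon{4J}\Big)\ge\frac1{2J}.
$$
Put $k=2^{j+2}$. The pairs $(S,r)=(s_{j+1},s_j-s_{j+1})$ in this event cover area $\gtrsim1/(k^2J)$ and satisfy $0.4\le kr\le1.6$. On this set, the density of $(S,r)$ for a wedge of order $k$ is $\gtrsim k$.

There are only $J$ possible values of $k$. Together with Step 2, this shows that a single $k\le32/\varepsilon$ satisfies
$$
\mathbb P\Big(|D|\ge\frac\varepsilon{8J},\ kr\le1.6\Big)\ge p_0:=\frac{\varepsilon^{d-1}}{Ck\Lambda^{d+1}}, \tag{EC.9}
$$
where the axis is now random.

**Step 4: restarting finds a useful wedge.** Always $|\beta|\le k|D|/2$. On the event in (EC.9), $|\beta|\ge k|D|/8\ge k\varepsilon/(64J)$. Let $\beta_0$ be the largest power of two not exceeding $k\varepsilon/(64J)$. Let $l$ be the smallest power of two with $2e^{-l\beta_0^2/32}\le p_0/4$.

By Hoeffding's inequality, the average of $l$ votes is at distance less than $\beta_0/4$ from $\beta$, except with probability $p_0/4$. Hence $q\ge p_0/2$, and wedges with $|\beta|<\beta_0/4$ contribute at most $p_0/4\le q/2$ to $q$.

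Every other wedge has $|D|\ge\beta_0/(2k)$, and the final votes orient it correctly with probability at least $3/4$. Thus $\Omega_1/q\ge\beta_0/(8k)$. For $M\ge2/p_0$ we get
$$
\Omega_M=\frac{\Omega_1}q\,[1-(1-q)^M]\gtrsim\frac\varepsilon\Lambda .
$$
This holds at all levels with $2^i\ge2kl/p_0$, and
$$
\frac{kl}{p_0}\lesssim k\cdot\frac{\Lambda^3}{k^2\varepsilon^2}\cdot\frac{k\Lambda^{d+1}}{\varepsilon^{d-1}}=\Lambda^{d+4}\varepsilon^{-(d+1)} .
$$
WS selects this triple $(k,l,\beta_0)$ with probability $\gtrsim\Lambda^{-6}$, and all other choices have nonnegative gain. This proves (W3). $\square$

### EC.2.2. Proofs for Section 4.2

*Proof of Lemma 1.* Take $N=\lfloor u/4\rfloor$ samples. Let $\hat h$ maximize the empirical gain among the classifiers $\pm h_z$ that they span, and let $\hat\varepsilon$ be the maximum. With $Z=\sup_{\mathcal H}|\hat g-g|$, compression gives
$$
|\hat\varepsilon-\varepsilon|\le Z+2d/N,\qquad g(\hat h)\ge\varepsilon-2Z-2d/N .
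$$
The tail bound follows from (EC.8) and McDiarmid's inequality.

The procedure returns $\hat h$ times the sign of the sum of $Y\hat h(X)$ over $N$ fresh samples. Given $g(\hat h)=x$, its gain lies in $[0,\min\{|x|,Nx^2\}]$ by (EC.6). By Hoeffding's inequality, its gain is at least $|x|(1-2e^{-Nx^2/2})\ge|x|-2N^{-1/2}$. Finally, bounding $g(\hat h)^2$ by the sum of $g(h_z)^2$ over all $z$ gives $\mathbb Eg(\hat h)^2\le N^d\mu$. $\square$

*Proof of Proposition 2.* Every component of SH has gain in $[0,\varepsilon]$, so the case $\varepsilon=0$ is immediate. Assume $\varepsilon>0$ and write $\tau=\tau(\varepsilon)$. In Steps 1–3, hidden constants do not depend on $B$.

On $[e^{20/\alpha},\infty)$, the derivative of $\log F$ with respect to the logarithm of its argument lies in $[-\alpha,-\alpha/2]$. So $\tau(\cdot)$ is well defined for large $B$, and $\tau\ge\tau(1)\to\infty$ as $B\to\infty$. Since $\tau=(B\log^{10}\tau/\varepsilon)^{d+1}$, we have $\Lambda\le\log\tau$. For large $B$, (W3) gives
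$$
W(u)\gtrsim\varepsilon\log^{-7}\tau\qquad(u\ge\tau/4). \tag{EC.10}
$$
Define the ideal curves
$$
H_s(u)=\pi_s(u)\,U(\min\{u,s\})+(1-\pi_s(u))\,\varepsilon,\qquad H=H_\tau .
$$
We show that $H$ has enough curvature to absorb the errors of SH.

**Step 1: curvature of $H$.** Second derivatives are understood as measures. On $(u_0,\tau)$ we have $H'(u)=W(u)/(u\log^2u)$. By (W1) and (W2),
$$
-u^2H''(u)\ge\frac{2W(u)}{\log^3u}\ge\frac\mu{2\log^3u}. \tag{EC.11}
$$

At $\tau$, the left derivative is $\gtrsim\varepsilon/(\tau\log^9\tau)$ by (EC.10). The right derivative is $(\varepsilon-U(\tau))\lambda_\tau/(2\tau)\le\varepsilon/(2\tau\log^{10}\tau)$. For large $B$, the derivative therefore jumps down.

For $u>\tau$, put $x=\sqrt{u/\tau}$. Then
$$
1/x\le\pi_\tau(u)\le1/(\lambda_\tau x),\qquad u^2\pi_\tau''(u)\ge\lambda_\tau x\,\pi_\tau(u)^2/4\ge\lambda_\tau/(4x).
$$
Also $\varepsilon-U(\tau)\ge\varepsilon/2$ and $\varepsilon\lambda_\tau=B\tau^{-\alpha}\ge B\tau^{-1/2}$. Hence $-u^2H''(u)\ge Bu^{-1/2}/8$. On $[\tau/4,\tau)$, (EC.10) and the first inequality in (EC.11) give a bound of the same order. Thus
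$$
-u^2H''(u)\gtrsim Bu^{-1/2}\qquad(u\ge\tau/4). \tag{EC.12}
$$

**Step 2: distance from $H$.** Let $\tilde a(u)$ be the expected gain of lines 3–4 of Algorithm 2. By Lemma 1, $|\tilde a(u)-\mathbb EH_{\hat\tau}(u)|\lesssim u^{-1/2}$.

For $e^{20/\alpha}\le s<u$ and $x=\sqrt{u/s}$,
$$
\Big|\frac{\partial\pi_s(u)}{\partial\log s}\Big|\le\pi_s(u)^2\lambda_sx\Big(\frac12+\frac{10}{\log s}\Big)\le1,\qquad
0\le\frac{dU(s)}{d\log s}\le\varepsilon .
$$
For $s\ge u$, the value $H_s(u)$ does not depend on $s$. So $H_s(u)$ is $2\varepsilon$-Lipschitz in $\log s$.

If $|\hat\varepsilon-\varepsilon|\le\varepsilon/2$, then $|\log\hat\tau-\log\tau|\le4|\hat\varepsilon-\varepsilon|/(\alpha\varepsilon)$. Otherwise, $|H_{\hat\tau}(u)-H(u)|\le\varepsilon\le2|\hat\varepsilon-\varepsilon|$. In both cases $|H_{\hat\tau}(u)-H(u)|\lesssim|\hat\varepsilon-\varepsilon|$. By Lemma 1,
$$
|\tilde a(u)-H(u)|\lesssim u^{-1/2}\qquad(u\ge u_0). \tag{EC.13}
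$$

For $u\le\tau/2$ we need an error bound proportional to $\mu$. Here $H(u)=U(u)$, and the conditional gain of SH differs from this only if $\hat\tau<u$. That event requires $u>\tau(1)$ and $\hat\varepsilon>F(u)$, whereas $\varepsilon\le F(2u)\le2^{-\alpha/2}F(u)$. Since $uF(u)^2\ge\log^{20}u$, Lemma 1 bounds its probability by $C\exp(-\log^{20}u/C)$.

On that event, the conditional gain and $U(u)$ both lie in $[0,u^{d+1}\mu]$, by (W2) and Lemma 1. So for large $B$,
$$
|\tilde a(u)-H(u)|\le\frac\mu u\,\mathbf 1\{u>\tau(1)\}\qquad(u_0\le u\le\tau/2). \tag{EC.14}
$$

**Step 3: concavity.** For real $t\ge2u_0$, the curve $a(t)=\int\tilde a(tx)\phi(x)\,dx$ is smooth. Moving two derivatives onto $\phi$ in the error term gives
$$
t^2a''(t)=\int(tx)^2H''(tx)\,\phi(x)\,dx+\int(\tilde a-H)(tx)\,(x^2\phi(x))''\,dx .
$$
If $t\le\tau/2$, then (EC.11) and (EC.14) bound the right side by
$$
-\frac\mu{2\log^3t}+\frac{C\mu}t\,\mathbf 1\{t>\tau(1)\}.
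$$
If $t\ge\tau/2$, then (EC.12) and (EC.13) bound it by $(C-B/C)\,t^{-1/2}$. Both bounds are nonpositive once $B$ exceeds a constant depending only on $d$. So $a$ is concave on $[2u_0,\infty)$ for every $P$.

**Step 4: the rate.** Fix such a $B$. For $e^{20/\alpha}\le u\le\tau$, we have $\varepsilon-H(u)\le\varepsilon=F(\tau)\le F(u)$. For $u\ge\tau$, using $\alpha\le1/2$,
$$
\varepsilon-H(u)\le\varepsilon\,\pi_\tau(u)\le\frac\varepsilon{\lambda_\tau}\sqrt{\tau/u}\le Bu^{-\alpha}\log^{20}u .
$$
Smaller values of $u$ are absorbed in the constant. Add (EC.13) and average over $u\in[t/2,t]$. $\square$

## EC.3. Additional Results: General Model Classes

Here $g^*$ is the supremum of the gain over a class $\mathcal F$ of classifiers. The feature space is countable, to avoid measurability conditions, and constants depend only on the VC dimension of $\mathcal F$.

**Theorem EC.1.** *Some training method has diminishing returns after a finite warm-up and satisfies $\sup_P[g^*-a(t)]\to0$ if and only if $\mathcal F$ has finite VC dimension. In that case, a rate $O(t^{-\alpha})$ is attainable for some $\alpha>0$.*

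*Proof.* Finite VC dimension is necessary even without diminishing returns.

For sufficiency we use the theorem of Moran and Yehudayoff (2016). There are an integer $\nu$, depending only on the VC dimension, and a reconstruction map with the following property. Every finite sample labeled by a member of $\mathcal F$ is classified correctly by a classifier reconstructed from at most $\nu$ of its labeled points and $\nu$ extra bits.

Draw $\nu$ points, guess at random the number of points used, their labels, and the bits, and reconstruct $h$. Orienting $h$ with one more sample gives gain $\mu=\mathbb Eg(h)^2$. When $g^*>0$, the argument of Step 2 in the proof of Proposition 1, with $N=\lceil C(g^*)^{-2}\rceil$, gives $\mu\gtrsim(g^*)^{2\nu+2}$.

*An increasing sequence of gains.* Running a procedure and testing it on one more sample produces a random sign whose mean is its gain. Multiplying a predictor by an independent variable in $[-1,1]$ multiplies its gain by that variable's mean. Let $M_n(x)$ be the expected sign of a sum of $n$ independent signs of mean $x$. It is odd in $x$. By (EC.6) and Hoeffding's inequality,
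$$
(1-2e^{-nx^2/2})_+\le M_n(x)\le nx\qquad(x\ge0).
$$
Let $l_j=2^{2^j}$. For $j\ge1$, write $l=l_j$ and let $x_j\ge g^*-Cl^{-1/2}$ be the gain of ERM on $l$ samples. Then
$$
y_j=x_j\,M_{l^3}(x_j)\,M_{l^3}(\mu)
$$
is the gain of a procedure that uses $O(l^4)$ samples. It satisfies $0\le y_j\le l^3\mu$. If $\mu\ge1/l$, it also satisfies $y_j\ge g^*-Cl^{-1/2}$.

Set $z_0=\mu$. To define $z_j$, draw $8l^3$ independent pairs of signs with means $y_j$ and $z_{j-1}$. On fresh samples, run the procedure for $y_j$ if the average difference exceeds $1/l$, and the procedure for $z_{j-1}$ otherwise. Let $z_j$ be the resulting gain. Hoeffding's inequality and induction give
$$
z_j\ge(1-e^{-l})z_{j-1},\qquad z_j\ge y_j-2/l,\qquad z_j\le l^3\mu .
$$
Hence the gains $b_j=(1-1/l_j)z_j$ are nondecreasing, with $b_0=\mu/2$. Since $l_j=l_{j-1}^2$, they are attained with $n_j\le l_j^C$ samples, where we may take $\nu+1<n_1<n_2<\cdots$.

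*A concave mixture.* Put $\lambda_j=2/l_{j-1}-2/l_j\ge1/l_j$, so that $\sum_{j\ge1}\lambda_j=1$. Put $N_j=2l_j^4n_j$. For $t\ge\nu$, define
$$
p_0(t)=\sum_{j\ge1}\lambda_j\min\Big\{1,\frac{t-\nu}{n_j-\nu}\Big\},\qquad
p_j(t)=\min\Big\{p_0(t),\frac{(t-n_j)_+}{N_j}\Big\}\quad(j\ge1).
$$
With $t$ samples, use the procedure for $b_j$ with probability $p_j(t)-p_{j+1}(t)$, and otherwise return $0$. The learning curve is
$$
a=b_0p_0+\sum_{j\ge1}(b_j-b_{j-1})\,p_j .
$$
Each $p_j$ vanishes before $n_j$ and is concave afterward. At $n_j$, its term raises the slope by at most $l_j^3\mu/N_j=\mu/(2l_jn_j)$. At the same point, the term $b_0p_0$ lowers the slope by $\mu\lambda_j/(2(n_j-\nu))$, which is at least as much. So $a$ is concave on $[\nu,\infty)$.

For $t\ge n_j+N_j$, we have $a(t)\ge(1-2/l_j)b_j\ge0$. If $\mu\ge1/l_j$, then $g^*-a(t)\lesssim l_j^{-1/2}$. Otherwise, $g^*-a(t)\le g^*\lesssim l_j^{-1/(2\nu+2)}$. Every large $t$ admits such a $j$ with $l_j\ge t^{1/C}$, which gives the rate. $\square$
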